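# How Much Should a Firewall Protect Others? A Sharp Threshold for Outgoing Filtering among Myopic ISPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firewall that filters outgoing traffic protects other Internet service providers (ISPs), and so weakens their reason to buy one. We ask when stronger outgoing filtering can leave an ISP worse off. We use the fluid adoption model of Khouzani, Sen and Shroff, extended to finitely many classes of ISPs on an arbitrary attack network. The ISPs are myopic, revise their decisions at a common rate, start without firewalls, and are attacked no faster than they recover. The answer is a threshold that depends only on the firewall's specifications, its prices and the discount rate. Up to the threshold, stronger filtering weakly benefits every ISP, at every time, on every network. Beyond it, the long-run protection of an ISP can approximate any continuous curve between no protection and the most the filter allows. If filters beyond the threshold are feasible, then on acyclic networks it is NP-hard to choose a filter with a better constant-factor guarantee on social cost than an arbitrary choice has.

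## I. Introduction

A bidirectional firewall blocks attacks that enter its owner's network and attacks that leave it. Only the first function benefits the buyer, so the strength of the second is a natural object of regulation. Khouzani, Sen and Shroff [1] studied this choice for identical ISPs that are equally likely to attack one another. They found that, at an interior equilibrium, free-riding cancels the benefit of stronger outgoing filtering exactly, and social utility does not change.

On a network, the ISPs that start to free-ride need not be the ones that suffer from it. Can a better firewall then hurt someone, and can a regulator rule this out without knowing the network?

The answer depends on a feature of [1] that plays little part in its analysis of regulation: an ISP pays a one-time fee $c_0$ to own the firewall and a cost $c$ per unit time to keep it enabled. Let $r$ be the discount rate. Let $\Pi_0$ and $\pi_0$ be the probabilities that an attack from an unprotected ISP succeeds against an unprotected and a protected target. Let $\Pi_1$ and $\pi_1$ be the same probabilities for an attack from a protected ISP. Call the firewall *safe* if

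$$\frac{\Pi_1-\pi_1}{\Pi_0-\pi_0}\ \ge\ \frac{c}{c+rc_0}.\tag{1}$$

When the two filters act independently, this reads $\Pi_1\ge c/(c+rc_0)$.

Our results concern unseeded, myopic adoption with a common revision rate and attack intensities at most the recovery rates (§II).

- Among safe firewalls, the strength of outgoing filtering acts as a time horizon. One computation on the network gives the whole adoption path for all strengths. Stronger filtering weakly benefits every individual ISP at every time (Theorems III.1 and III.2).
- Condition (1) is sharp. An upgrade to an unsafe firewall, however small, can remove all the protection that an ISP receives from others (Theorem IV.1).
- We determine exactly which continuous curves of long-run protection against filtering strength can be approximated on acyclic networks. They are concave and nondecreasing over the safe range, and obey only the trivial bounds beyond it (Theorem IV.5).
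- On acyclic networks, every filtering strength gives a social cost within a factor $1/\pi_0$ of the best one. If an unsafe strength is feasible, achieving any smaller constant factor is NP-hard (Theorem V.1).

*Related Literature.* The utilities and the purchase, enable and disable dynamics come from [1]. Its authors later studied seeding, mandates and regulation [2], [3]. Lelarge and Bolot [4] observed that better security technology can reduce adoption, and Lelarge [5] applied monotone comparative statics to security games. Rating systems that encourage outgoing filtering are designed in [6]. Bramoullé and Kranton [7] showed that a new link can reduce equilibrium welfare in a public goods network. Papadimitriou and Peng [8] proved that equilibrium problems for public goods on directed networks are hard, using players as logic gates. Commey and Mai [9] recently described a Braess paradox in which a security option causes harm through congestion.

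Our work differs from these in (a) proving a Pareto comparison for the adoption process on every network, although the corresponding Nash equilibria are not monotone, (b) locating the exact boundary of that comparison, and (c) showing what is possible beyond it. In our hardness result the outcome is unique, and the regulator chooses a single number.

We borrow several ideas. The gap between entry and exit thresholds caused by a sunk cost is classical [10]. The procedure in §III is a form of progressive filling [11]. Extracting binary digits with threshold gates is a standard device [12]. Hardness of improving on a trivial design has a precedent in Roughgarden's work on Braess's paradox [13].

## II. System Model

There are $n$ classes of ISPs. Class $i$ is a continuum with population share $m_i>0$. A fraction $w_{ij}\ge0$ of the attacks on class $i$ originates in class $j$, with $\sum_jw_{ij}\le1$. The remaining attacks come from outside and are not filtered at their source. No relation between the $w_{ij}$ and the $m_i$ is imposed.

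If $w_{ij}>0$, we call $j$ an *input* of $i$ with weight $w_{ij}$. The network is *acyclic* if this relation has no directed cycle or loop. The model of [1] is the case $n=1$, $w_{11}=1$.

As in [1], we take $\Pi_0=1$, $\pi_0\le\Pi_1\le1$ and $\pi_1=\pi_0\Pi_1+\alpha(\pi_0-\pi_0\Pi_1)$. Here $\pi_0\in(0,1)$ and $\alpha\in[0,1]$ are fixed, and $\alpha=0$ means independent filters. The regulator chooses the *strength*

$$\theta=1-\Pi_1\in[0,\bar\theta],\qquad \bar\theta=1-\pi_0 .$$

The discounted cost of running the firewall is $k=c/r$. The cost of buying and running it is $K=c_0+k$, which we assume positive.

**Table I. Main notation**

| Symbol | Definition |
|---|---|
| $x_i$ | fraction of class $i$ with an enabled firewall |
| $y_i$ | fraction of class $i$ that has never purchased |
| $z_i$ | $\theta x_i$, the fraction of attacks from class $i$ blocked at the source |
| $p_i$ | $\sum_jw_{ij}z_j$, the *shielding* of class $i$ |
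| $\rho$ | $k/K=c/(c+rc_0)$ |
| $\kappa$ | $1+\alpha\pi_0/(1-\pi_0)$ |
| $\theta^*$ | $(1-\rho)/\kappa$ |

### A. Utilities and Thresholds

At shielding $p$, an attack succeeds with probability $u=1-p$ against a non-adopter, and with probability $v=\pi_0(1-(1-\alpha)p)$ against an adopter. The utilities derived in [1] become

$$G_N^i(p)=-a_if_i(u),\qquad G_E^i(p)=-K-a_if_i(v),\qquad f_i(u)=\frac{\lambda_iu}{1+\lambda_iu}.$$

Here $a_i>0$ is the loss scale of class $i$, and $\lambda_i$ is its attack intensity divided by its recovery rate. We assume $0<\lambda_i\le1$. Both utilities are nondecreasing in $p$, and $G_N^i$ is strictly increasing.

Since $u-v=(1-\pi_0)(1-\kappa p)$, the gross benefit of an enabled firewall is

$$g_i(p)=a_i[f_i(u)-f_i(v)]=a_i\lambda_i(1-\pi_0)\,h_{\lambda_i}(p),\qquad h_\lambda(p)=\frac{1-\kappa p}{(1+\lambda u)(1+\lambda v)}.$$

The left side of (1) equals $1-\kappa\theta$. Hence a strength $\theta\in[0,\bar\theta]$ is safe exactly when $\theta\le\theta^*$.

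**Lemma II.1.** *The function $g_i$ is strictly decreasing on $[0,1]$ and vanishes at $1/\kappa\ge\bar\theta$. Moreover, $g_i(p)\ge(1-\kappa p)g_i(0)$ for $0\le p\le1/\kappa$.*

*Proof.* Put $\tau=\sqrt{\pi_0(1-\alpha)}<1$ and omit the index $i$. Then

$$g'(p)=a\lambda\left[\frac{\tau^2}{(1+\lambda v)^2}-\frac1{(1+\lambda u)^2}\right].$$

Since $v\ge\tau^2u$, we have $1+\lambda v-\tau(1+\lambda u)\ge(1-\tau)(1-\tau\lambda u)>0$, so $g'<0$. Next, $\kappa\bar\theta=1-\tau^2\le1$. The last claim holds because the denominator of $h_\lambda$ is nonincreasing in $p$. ∎

Some bound on $\lambda_i$ is needed here, although none is stated in [1, Lemma II.2]. For $\alpha=0$ and $\lambda_i\sqrt{\pi_0}>1$, the same calculation gives $g_i'(0)>0$.

When it revises its decision, a non-owner buys if $g_i(p_i)>K$, and an owner has the firewall enabled if $g_i(p_i)\ge k$. This is the myopic rule of [1], with a fixed convention for ties.

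Class $i$ is *passive* if $g_i(0)\le K$. It then never buys, and we set $b_i=0$ and $d_i=\infty$. Otherwise it is *active*, and we define its *buy threshold* $b_i$ and *drop threshold* $d_i\ge b_i>0$ by $g_i(b_i)=K$ and $g_i(d_i)=k$. For an active class, Lemma II.1 gives $g_i(\theta^*)\ge\rho g_i(0)\ge k$. Therefore

$$d_i\ge\theta^*\quad\text{for every class }i.\tag{2}$$

### B. The Adoption Process

All ISPs revise at the epochs of independent Poisson processes with a common rate, normalized to one. Each class is in one of three modes:

$$(\dot y_i,\dot x_i)=\begin{cases}(-y_i,\ 1-x_i)&\text{if }p_i<b_i\quad(\textit{buy}),\\(0,\ 1-y_i-x_i)&\text{if }b_i\le p_i\le d_i\quad(\textit{hold}),\\(0,\ -x_i)&\text{if }p_i>d_i\quad(\textit{drop}).\end{cases}\tag{3}$$

A *trajectory* is a locally absolutely continuous function that satisfies (3) almost everywhere and starts from $(y_i,x_i)=(1,0)$. Define

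$$s(t)=\theta(1-e^{-t}).$$

The following facts are immediate from (3).

- **(F1)** We have $0\le x_i\le1-y_i\le1-e^{-t}$ and $\dot x_i\ge-x_i$. In particular, $z_i\le s$ and $p_i\le s$.
- **(F2)** If class $i$ never buys while $s\ge S$, then $z_i\le S$ at all times.
- **(F3)** If class $i$ buys throughout $[0,t)$, then $x_i(t)=1-e^{-t}$. If it is never in drop mode, then $x_i=1-y_i$, which is nondecreasing.

A superscript $\infty$ denotes a limit as $t\to\infty$. We call $\theta\mapsto p_i^\infty(\theta)$ the *shielding curve* of class $i$.

**Lemma II.2.** *On an acyclic network there is a unique trajectory for every $\theta$. Each class eventually stays in one mode. Its limit $x_i^\infty$ is $1$, $1-y_i^\infty$ or $0$, according as that mode is buy, hold or drop.*

*Proof.* Take the classes in topological order. Suppose each input of $i$ has a continuous adoption path consisting of finitely many pieces of the form $c_1+c_2e^{-t}$. Then so does $p_i$, and each piece is constant or strictly monotone. Time therefore splits into finitely many intervals on which the mode of $i$ is constant. Solving (3) on these intervals gives a unique path of the same form, with the stated limit. ∎

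## III. Safe Firewalls and the Limits of Free-Riding

### A. Filtering Strength as a Time Horizon

Consider the following *filling procedure*, which does not involve $\theta$. Raise a level $s$ from zero, and let each of the coordinates $Z_1,\dots,Z_n$ equal $s$ until it is frozen. Freeze $Z_i$ permanently at the first level where $\sum_jw_{ij}Z_j\ge b_i$. Call this level $T_i$, with $T_i=\infty$ if there is none.

There are at most $n$ freezing events, and all the sums are affine between events. Given the thresholds, the $T_i$ can thus be computed in $O(n^2)$ arithmetic operations. Define

$$P_i(s)=\sum_jw_{ij}\min\{s,T_j\}.$$

**Theorem III.1.** *On every network and for every safe $\theta$, there is a unique trajectory. No ISP ever disables its firewall, and*

$$z_i(t)=\min\{\theta(1-e^{-t}),\,T_i\},\qquad p_i(t)=P_i\big(\theta(1-e^{-t})\big).\tag{4}$$

*In particular, the shielding curve equals $P_i$ on the safe range, where it is concave and nondecreasing.*

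In words, all safe firewalls move the vector $z$ along the same path. A stronger firewall moves it faster and stops later.

*Proof.* For $\theta=0$, active classes buy forever and the claims are immediate. Let $\theta>0$. By (F1) and (2), $p_i\le\theta\le\theta^*\le d_i$, so no class is ever in drop mode. By (F3), every $x_i$ is nondecreasing, and hence so is every $p_i$. Class $i$ therefore buys during an initial interval, on which $z_i=s$, and $z_i$ is constant afterwards.

View $z$ as a function of $s\in[0,\theta)$, and suppose it agrees with $Z$ up to a level $s_0$. Coordinates with $p_i\ge b_i$ at $s_0$ remain constant in both processes. The other coordinates satisfy $p_i<b_i$ slightly beyond $s_0$, so they rise at unit speed in both. The agreement thus extends past $s_0$. By continuity it holds on all of $[0,\theta)$, which proves (4) and uniqueness. Conversely, (4) with $y_i=1-x_i$ satisfies (3). ∎

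### B. The Effect on Individual ISPs

The utility of a class-$i$ ISP at time $t$ is $G_E^i(p_i(t))$ if it has bought the firewall, and $G_N^i(p_i(t))$ otherwise. A buyer thus continues to be charged for its purchase.

**Theorem III.2.** *Let $\theta<\theta'$ be safe, and give each ISP the same revision epochs under both. On every network and at every time, under $\theta'$ each class has weakly lower adoption and weakly higher shielding, and each ISP has weakly higher utility.*

Free-riding grows with the strength of the filter, but within the safe range it harms nobody.

*Proof.* Let $p(t)$ and $p'(t)$ be the shielding of class $i$ under $\theta$ and $\theta'$. By (4), both are nondecreasing and $p'\ge p$. An ISP with first revision epoch $\xi$ buys at $\xi$ if its shielding is then below $b_i$, and otherwise never buys. Every buyer under $\theta'$ is therefore a buyer under $\theta$.

If the ISP has the same status at time $t$ in both processes, its utility is weakly higher under $\theta'$ because $p'\ge p$. Otherwise $t\ge\xi$ and it bought only under $\theta$. Then $p'(t)\ge p'(\xi)\ge b_i$, and so

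$$G_N^i(p'(t))\ \ge\ G_E^i(p'(t))\ \ge\ G_E^i(p(t)).\qquad∎$$

For the single active class of [1], we get $T_1=b_1$ and $x^\infty=\min\{1,b_1/\theta\}$ for safe $\theta>0$. When $\theta\ge b_1$, shielding stays at $b_1$, which recovers the neutrality result [1, Theorem III.2]. When $\theta<b_1$, everyone adopts, and stronger filtering strictly reduces intrusion losses if $\alpha<1$. The conclusion of [1, Theorem III.3], that no filtering is best for security, thus depends on its assumption of an interior equilibrium.

The dynamics are essential to Theorem III.2. Take a path $A\to B\to C$ with unit weights, where $A$ is active and $0<b_B<\min\{\theta^*,\bar\theta\}$.

- In the Nash equilibrium of the one-shot purchase game, $B$ buys if $\theta<b_B$ and does not buy if $\theta>b_B$. The shielding of $C$ collapses to zero at $b_B$. Under (3) it is $\min\{\theta,b_B\}$ throughout the safe range, because early buyers keep their firewalls.
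- If $B$ revised at half the rate of $A$, the long-run shielding of $C$ would be $b_B/(1+\sqrt{1-b_B/\theta})$ for safe $\theta>b_B$. This decreases in $\theta$, so the common revision rate of [1] cannot simply be dropped.

## IV. Unsafe Firewalls

Throughout this section $\theta^*<\bar\theta$, so unsafe strengths are feasible and $\rho>0$. Fix

$$\theta^*<d<\theta_0<\bar\theta .$$

Since $1-\kappa d<\rho$, we have $h_\lambda(d)<\rho h_\lambda(0)$ for all small $\lambda>0$. All classes below use one such $\lambda$.

Choose the loss scale so that $g(d)=k$. Then $g(0)>k/\rho=K$, so we obtain an active class with drop threshold $d$ and some buy threshold $b\in(0,d]$. Lowering the loss scale gives, for every $\beta\in(0,b]$, a class with buy threshold $\beta$ and drop threshold at most $d$. Call it a *$\beta$-class*. By (3):

- **(F4)** A $\beta$-class has $x^\infty=1$ if $p^\infty=0$, and $x^\infty=0$ if $p^\infty>d$.

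An *observer* is a class with loss scale $K$, which makes it passive. Its utility is a strictly increasing function of its shielding.

### A. Sharpness of the Threshold

**Theorem IV.1.** *For every $\theta_0\in(\theta^*,\bar\theta)$, there is a directed path of five classes whose last class is an observer with*

$$p^\infty(\theta)=\theta\ \text{ for }\theta\le\theta_0,\qquad p^\infty(\theta)=0\ \text{ for }\theta>\theta_0 .$$

Given $0<\theta<\theta'$ with $\theta'$ unsafe, we can place $\theta_0$ between them. Together with Theorem III.2, this shows that a strength is weakly better than all lower strengths, for all ISPs on all networks, if and only if it is safe.

*Proof.* Fix $b'\in(0,b)$ and define four classes:

- $A$ is a $b$-class without inputs.
- $B$ is a $b$-class with input $A$ of weight $d/\theta_0$.
- $C$ is a $b'$-class with input $B$ of weight one.
- $D$ is a $b$-class with input $C$ of weight one.

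The observer has input $D$ of weight one. Class $A$ always buys, so $z_A=s$.

Let $\theta\le\theta_0$. Then $p_B=ds/\theta_0\le d$, so $B$ never drops and $z_B=\min\{s,b\theta_0/d\}$. Hence $C$ does not buy once $s\ge b'$. By (F2), $z_C\le b'<b$, so $D$ buys forever.

Let $\theta>\theta_0$. Then $p_B^\infty>d$, and (F4) gives successively $x_B^\infty=0$, $x_C^\infty=1$ and $x_D^\infty=0$. In summary,

$$z_D\equiv s\ \text{ if }\theta\le\theta_0,\qquad x_D^\infty=0\ \text{ if }\theta>\theta_0.\tag{5}$$

The theorem follows. ∎

### B. Combining Classes

We now append further classes to $A,B,C,D$. Each new class takes inputs only from earlier ones, so the network stays acyclic and earlier trajectories are unchanged.

Call a class $\chi$ a *signal* if $x_\chi^\infty\in\{0,1\}$ for every $\theta\in(\theta_0,\bar\theta]$. We also write $\chi$ for this limit. Class $A$ is the constant signal $1$. By (F4), a $\beta$-class whose only input is $\chi$, with weight one, is a signal with value $1-\chi$. For $\beta=b$ we denote it by $\neg\chi$.

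Combining several signals takes more care, because the limit of a class in hold mode depends on how many firewalls it bought along the way. The next lemma controls this by keeping its inputs low until nearly all its members have bought.

**Lemma IV.2.** *Let $\chi_1,\dots,\chi_\ell$ be signals and let $F=\sum_jw_j\chi_j$, with $w_j\ge0$ and $\sum_jw_j\le1$. By appending $2\ell+2$ classes we obtain a signal $\langle F\rangle$ that equals $1$ when $\theta F>d$ and $0$ when $\theta F<d$.*

*Proof.* Choose $L\ge b$ with $\theta_0(1-e^{-L})>d$, and choose $0<\beta\le\theta_0(1-e^{-b})e^{-L}$. Note that $\beta<b$. Let $\chi_j'=\neg\chi_j$, and let $\chi_j''$ be a $\beta$-class with input $\chi_j'$ of weight one. Then $\chi_j''$ is a signal equal to $\chi_j$.

Fix $\theta>\theta_0$. For $t\le b$ we have $s(t)<b$, so $\chi_j'$ buys throughout $[0,b]$. By (F1) and (F3), its adoption is at least $(1-e^{-b})e^{-L}$ on $[b,L]$. The shielding of $\chi_j''$ is therefore at least $\beta$ on $[b,L]$, and it does not buy there. Its adoption is thus at most $1-e^{-b}<b$ on all of $[0,L]$.

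Let $Q$ be a $b$-class with inputs $\chi_j''$ of weights $w_j$. It buys throughout $[0,L]$, so $1-y_Q^\infty\ge1-e^{-L}$. By Lemma II.2, either $Q$ ends in drop mode and $x_Q^\infty=0$, or it does not and $x_Q^\infty\ge1-e^{-L}$. Since $p_Q^\infty=\theta F$, the first case occurs when $\theta F>d$ and the second when $\theta F<d$.

Let $\langle F\rangle$ be a $b$-class with input $Q$ of weight one. By (F4) and the choice of $L$, its limit is $1$ in the first case and $0$ in the second. It is therefore a signal, even where $\theta F=d$. ∎

**Lemma IV.3.** *Let $\theta_0=t_0<t_1<\dots<t_q=1$ and $\sigma_1,\dots,\sigma_q\in\{0,1\}$. There is a signal that equals $\sigma_l$ at every feasible $\theta\in(t_{l-1},t_l)$, for each $l$.*

*Proof.* For $l<q$, the signal $H_l=\neg\langle(d/t_l)A\rangle$ equals $1$ when $\theta<t_l$ and $0$ when $\theta>t_l$. Put $H_q=A$.

Set $F_l=d/t_{l-1}$ if $\sigma_l=1$, and $F_l=d/t_l$ if $\sigma_l=0$. Then $1>F_1\ge\dots\ge F_q>0$. With $F_{q+1}=0$, the sum

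$$F=\sum_{l=1}^q(F_l-F_{l+1})H_l$$

satisfies the hypothesis of Lemma IV.2 and equals $F_l$ on $(t_{l-1},t_l)$. On that interval, $\theta F>d$ if $\sigma_l=1$ and $\theta F<d$ if $\sigma_l=0$. Hence $\langle F\rangle$ is the required signal. ∎

Signals are uncontrolled for $\theta\le\theta_0$. The next lemma prescribes the behavior there as well.

**Lemma IV.4.** *Let $\chi$ be a signal, $T\in[0,\theta^*]$ and $\delta\in(0,1)$. By appending two classes we obtain a class $O$ such that*

$$x_O^\infty=\chi\ \text{ for }\theta>\theta_0,\qquad \big|z_O^\infty-\min\{\theta,T\}\big|\le\delta\ \text{ for }\theta\le\theta_0 .$$

*Proof.* Choose $\epsilon\in(0,b]$ with $(1-\epsilon)\theta_0>d$. If $\theta^*>0$, require also $2\epsilon\le\theta^*$.

For a signal $\psi$ and $S\in(0,1]$, let $R(\psi,S)$ be an $\epsilon S$-class with inputs $D$ and $\psi$, of weights $\epsilon$ and $1-\epsilon$. By (5) and (F4), it is a signal with value $1-\psi$. For $\theta\le\theta_0$, (5) gives

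$$\epsilon s\le p_R\le\epsilon s+z_\psi ,$$

and hence $z_R\le\min\{s,S\}$ by (F1) and (F2).

Set $O'=R(\chi,\epsilon\delta)$ and $O=R(O',\max\{T,\delta\})$. Then $x_O^\infty=\chi$ for $\theta>\theta_0$.

Now let $\theta\le\theta_0$. If $T\le\delta$, both $z_O^\infty$ and $\min\{\theta,T\}$ lie in $[0,\delta]$, and we are done. If $T>\delta$, then $\theta^*>0$ and $p_O\le\epsilon(s+\delta)\le\theta^*$. By (2), $O$ never drops, and it buys as long as $s<T-\delta$. By (F3),

$$\min\{\theta,T-\delta\}\le z_O^\infty\le\min\{\theta,T\}.\qquad∎$$

### C. The Attainable Shielding Curves

**Theorem IV.5.** *Suppose $\theta^*<\bar\theta$. A continuous function $P:[0,\bar\theta]\to\mathbb R$ is a uniform limit of shielding curves in acyclic networks if and only if*

1. *$0\le P(\theta)\le\theta$ for all $\theta$, and*
2. *$P$ is concave and nondecreasing on $[0,\theta^*]$.*

*The approximating curves can be taken to belong to observers.*

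Thus, past the threshold, successive improvements of the firewall can help and hurt an ISP in any prescribed pattern.

*Proof.* Necessity follows from (F1) and Theorem III.1.

For sufficiency, fix $\delta\in(0,1)$ and an integer $M\ge1/\delta$. Choose $\theta_0\in(\theta^*,\bar\theta)$ so that $|P(\theta)-P(\theta^*)|\le\delta$ on $[\theta^*,\theta_0]$.

On $(0,\theta^*)$, the right derivative $P'$ is nonincreasing and takes values in $[0,1]$. For $j=1,\dots,M$, let $S_j$ be the length of the initial interval of $(0,\theta^*)$ on which $P'\ge j/M$. The function

$$\widehat P(\theta)=\frac1M\sum_{j=1}^M\min\{\theta,S_j\}$$

has derivative $\lfloor MP'\rfloor/M$ almost everywhere on $(0,\theta^*)$, and is constant afterwards. Hence $|\widehat P-P|\le2\delta$ on $[0,\theta_0]$.

Choose a nonconstant polynomial $\phi$ within $\delta$ of $P(\theta)/\theta$ on $[\theta_0,\bar\theta]$. Each equation $\phi=j/M$ has finitely many roots. Lemma IV.3 therefore gives a signal $\chi_j$ that equals $1$ where $\phi>j/M$ and $0$ where $\phi<j/M$. Whatever its values at the roots, the average $M^{-1}\sum_j\chi_j$ is within $1/M$ of $\phi$ truncated to $[0,1]$. It is thus within $2\delta$ of $P(\theta)/\theta$ on $(\theta_0,\bar\theta]$.

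Apply Lemma IV.4 to $(\chi_j,S_j,\delta)$ to obtain $O_j$. Add an observer with inputs $O_1,\dots,O_M$, each of weight $1/M$. Its shielding curve is within $3\delta$ of $P$ on $[0,\theta_0]$, and within $2\delta$ on $(\theta_0,\bar\theta]$. ∎

## V. Choosing a Standard

### A. Minimizing the Social Cost

Let the *social cost* be the negative of the long-run social utility of [1]:

$$J(\theta)=-\sum_im_i\left[x_i^\infty G_E^i(p_i^\infty)+(1-x_i^\infty)G_N^i(p_i^\infty)\right].$$

It is well defined for safe $\theta$ on every network, and for all $\theta$ on acyclic networks.

**Theorem V.1.** *Fix $\pi_0,\alpha,c,c_0$ and $r$.*

*(a) On every network, $\min\{\theta^*,\bar\theta\}$ minimizes $J$ among safe strengths.*

*(b) On every acyclic network, $\pi_0J(0)\le J(\theta)\le J(0)$ for all $\theta$. Hence every strength is within a factor $1/\pi_0$ of the best.*

*(c) Suppose the fixed parameters are rational and $\theta^*<\bar\theta$. Let $1\le\Gamma<1/\pi_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every acyclic network with rational data, a rational strength $\theta$ with $J(\theta)\le\Gamma\inf J$.*

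If every feasible strength is safe, the strongest filter is always optimal. Otherwise, even complete knowledge of an acyclic network does not let an efficient regulator improve on the constant-factor guarantee of an arbitrary choice.

*Proof.* (a) Average Theorem III.2 over the ISPs and let $t\to\infty$.

(b) At $\theta=0$, class $i$ pays $J_i=\min\{-G_N^i(0),-G_E^i(0)\}$ in the long run. For $p\le\bar\theta$, each of $u$ and $v$ is at least $\pi_0$ times its value at $p=0$. Since $f_i(\pi_0u)\ge\pi_0f_i(u)$, both $-G_N^i(p)$ and $-G_E^i(p)$ are at least $\pi_0J_i$. This proves the lower bound.

For the upper bound, a passive class pays $-G_N^i(p_i^\infty)\le J_i$. An adopter in an active class pays $-G_E^i(p_i^\infty)\le J_i$. If an active class has $x_i^\infty<1$, it does not end in buy mode, so $p_i^\infty\ge b_i$. Its non-adopters then pay no more than an adopter would.

(c) We reduce from satisfiability of a formula $\Phi$ with $\nu$ variables, written with binary AND and NOT gates.

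*Constants.* Choose rational $d$, $\theta_0$ and $\delta\in(0,1)$ with

$$\max\{\theta^*,\bar\theta/2\}<d<\theta_0<\bar\theta,\qquad \frac{1-\delta}{1-\theta_0}>\Gamma .$$

This is possible because $1-\bar\theta=\pi_0$. Take a rational $\lambda$ small enough for §IV and for

$$f(1-\delta)>\Gamma f(1-\theta_0).\tag{6}$$

Choose the constants $b'$, $\beta$ and $\epsilon$ of §IV to be rational. All loss scales used below are then rational and belong to a finite set that does not depend on $\Phi$.

*Reading an assignment from $\theta$.* Let $\Delta=d/\theta_0-d/\bar\theta$. The function

$$\omega(\theta)=\frac{d/\theta-d/\bar\theta}{\Delta}$$

maps $(\theta_0,\bar\theta]$ onto $[0,1)$. For $j=1,\dots,\nu$, define

$$\chi_j=\neg\Big\langle\big(d/\bar\theta+\Delta2^{-j}\big)A+\Delta\sum_{l<j}2^{-l}\chi_l\Big\rangle .$$

The weights sum to less than $d/\theta_0<1$, so Lemma IV.2 applies. It shows that $\chi_j=1$ if $\omega>\sum_{l<j}2^{-l}\chi_l+2^{-j}$, and $\chi_j=0$ if the reverse strict inequality holds. By induction on $j$,

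$$0\le\omega(\theta)-\sum_{l\le\nu}2^{-l}\chi_l\le2^{-\nu}.\tag{7}$$

For a given $\theta$, at most two binary strings satisfy (7). Every string occurs for some $\theta$, since we may take $\omega$ to be the midpoint of its dyadic interval.

*Evaluating the formula.* Since $\bar\theta/2<d<\theta_0$, the signal $\langle\frac12\chi+\frac12\chi'\rangle$ is the AND of $\chi$ and $\chi'$. We can therefore construct the signal $\Phi(\chi_1,\dots,\chi_\nu)$. Apply Lemma IV.4 to it with $T=0$, and add an observer with input $O$ of weight one. The network has $O(\nu^2+|\Phi|)$ classes, and its weights have $O(\nu)$ bits.

*The gap.* Call $\theta$ *good* if $\theta>\theta_0$ and $(\chi_1,\dots,\chi_\nu)$ satisfies $\Phi$. The observer's cost is at most $Kf(1-\theta_0)$ at a good strength, and at least $Kf(1-\delta)$ at every other strength.

The costs of the remaining classes lie between zero and a constant $J_{\max}$. Divide a population share $\eta$ equally among them, and give the observer the share $1-\eta$. By (6), a small rational constant $\eta>0$ satisfies

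$$(1-\eta)Kf(1-\delta)>\Gamma\big[Kf(1-\theta_0)+\eta J_{\max}\big].$$

If $\Phi$ is satisfiable, a good strength exists, and a $\Gamma$-approximation algorithm must return one. Testing the at most two strings allowed by (7) then yields a satisfying assignment. If $\Phi$ is unsatisfiable, no string passes the test. This decides satisfiability in polynomial time. ∎

The reduction reads many digits of $\theta$. It does not show hardness for a regulator restricted to a short list of standards.

### B. The Role of Prices and Shortsightedness

The safe range is given by

$$\theta\le\theta^*=\frac1\kappa\cdot\frac{rc_0}{c+rc_0}.$$

It does not depend on the network or on the losses of the ISPs. When $c$ and $c_0$ are positive, $\theta^*$ increases with $r$. A regulator can therefore safely demand more outgoing filtering from more shortsighted ISPs.

Every feasible strength is safe exactly when $c/(c+rc_0)\le(1-\alpha)\pi_0$. This always holds for a firewall with no running cost. At the other extreme, a pure subscription has $c_0=0$, and then no positive strength is safe. Moving part of the price from a recurring charge to the purchase fee enlarges the safe range, even when the total discounted price is unchanged.

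## VI. Conclusion

For myopic ISPs that revise at a common rate, start without firewalls and are attacked no faster than they recover, inequality (1) decides whether stronger outgoing filtering can do harm. Where it holds, no buyer ever disables the firewall, and stronger filtering weakly benefits every ISP on every network. Where it fails, acyclic networks can produce any pattern of gains and losses, and approximating the best standard beyond the trivial factor is NP-hard. Our results concern the fluid model. Finite populations, seeded initial states, and ISPs that anticipate the future adoption of others remain to be studied.
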